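# Identifying Shifted Edges in Non-Additive Causal Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural causal models allow a difference between datasets to be traced to the variables whose mechanisms have changed. Often one also wants to know which incoming edges are responsible. Chen et al. (2023) answer this when the mechanism is a sum of one term per parent, and they observe that their criterion can blame the wrong edges otherwise. We allow arbitrary interactions: each of $k$ parents passes through an environment-specific function, and an unknown invariant function combines the results.

Assuming only continuity and mild non-degeneracy, we prove that the edge functions are identifiable up to a Lie group of dimension at most $k$. On each edge, the identity component acts piecewise by affine maps in suitable scales. Dimension $k$ occurs only for additive mechanisms, so additivity is the least identifiable case.

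For smooth mechanisms, we then estimate the edge shifts on a bounded window *without estimating the mechanism*. When the parent densities are known, the estimator attains the univariate minimax rate for every $k$. Otherwise it incurs an additional product of two pilot errors.

## 1 Introduction

Structural causal models (SCMs) describe a system through one mechanism per variable. When related datasets differ, the change is often confined to a few mechanisms. The iSCAN algorithm of Chen, Bello, Aragam and Ravikumar [5] finds the affected variables in nonlinear additive noise models.

In many applications, however, the object of interest is an edge. A mutation may alter how strongly a gene senses one regulator, while the way the regulators are combined stays the same. No edge appears or disappears, yet one edge has changed. Chen et al. [5, Appendix D] propose comparing partial derivatives across environments, and point out a difficulty. For

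$$f^1(x)=e^{x_1+x_2},\qquad f^2(x)=e^{2x_1+x_2},\tag{1}$$

both partial derivatives change, although only the first edge seems to have been touched. They therefore restrict attention to mechanisms that are additive in the parents.

We ask whether this restriction is needed. *When parents interact, to what extent do the data determine which edges have shifted?*

**Contributions.**

- We define shifted edges for non-additive mechanisms (Definition 2). The definition agrees with the derivative criterion for sums and selects only the first edge in (1).
- We show that the ambiguity in the attribution is a Lie group of dimension at most $k$, describe how its identity component acts on each edge, and determine the extremal case (Theorem 1). No differentiability is assumed. A linear equation in the score's Jacobian can certify uniqueness (Corollary 1).
- We prove that one-dimensional averages of the mechanisms determine the edge shifts in a Lipschitz-stable way (Theorem 2). This yields estimation and edge selection at a univariate rate (Theorem 3).

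## 2 Preliminaries and Background

Fix a node $X_j$ of an additive noise model, with the same $k$ parents in each of $H$ environments. We take the parents as known and label them $1,\dots,k$. In environment $h$,

$$X_j=f^h(X_1,\dots,X_k)+N_j^h,$$

with centered noise independent of the parents. If the parents have a positive density, the distribution determines the continuous function $f^h$.

A map of $\mathbb R^k$ is *coordinatewise* if it has the form $\phi(x)=(\phi_1(x_1),\dots,\phi_k(x_k))$. We write $(t,x_{-i})$ for $x$ with its $i$th entry replaced by $t$.

### 2.1 Environments generated by edge shifts

**Definition 1 (Explanation).** An explanation of $f^1,\dots,f^H$ is a representation

$$f^h(x)=F\big(\phi^h_1(x_1),\dots,\phi^h_k(x_k)\big)+c^h,\qquad h\in[H].$$

It *shifts* edge $i$ if the edge functions $\phi_i^1,\dots,\phi_i^H$ are not all equal.

The combining function $F$ is unknown, and no environment is singled out as observational. In Sections 2 and 3, all explanations are required to satisfy two assumptions.

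**Assumption A.** The function $F:\mathbb R^k\to\mathbb R$ is continuous and has an *anchor*: a point $a$ such that none of the curves $F_i(t)=F(t,a_{-i})$ is constant on a nondegenerate interval.

**Assumption B.** Each $\phi_i^h:\mathbb R\to\mathbb R$ is continuous and onto. For each $i$ and $t\ne t'$, the functions $u_{-i}\mapsto F(t,u_{-i})$ and $u_{-i}\mapsto F(t',u_{-i})$ differ.

Assumption A holds if $F$ is real-analytic and depends on every argument. It also holds if $F$ is continuous and strictly monotone in each argument. Some such condition is needed, since an edge function can be altered freely within a range of inputs that $F$ ignores.

Assumption B gives the environments a common range of inputs. If the ranges were disjoint on one edge, that edge could transmit the environment label and account for any change. Edge functions need not be invertible.

**Definition 2 (Essentially shifted edge).** An edge is essentially shifted if every explanation shifts it.

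**Problem setting.** Describe all explanations of given mechanisms, and estimate the edge shifts from samples.

### 2.2 Related Work

The closest work is [5, Appendix D], which treats additive mechanisms through basis expansions. For linear SCMs, changed edge coefficients can be estimated directly [8, 22]. The methods of [3, 16] allow nonlinear mechanisms but attribute changes to nodes. Interventions on individual edges are studied in [18], where the goal is the effect of a specified intervention.

**Uniqueness of scales.** Conjoint measurement gives uniqueness theorems for particular combining rules, including sums and $(u_1+u_2)u_3$ [14]. Narens [15] and Alper [1] show that a transitive group of increasing homeomorphisms of the line is conjugate to an affine group, provided its elements are determined by their values at a fixed finite number of points. Theorem 1 has a similar conclusion, but derives it from the existence of an invariant function, without assuming transitivity or finite determination.

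**Symmetries of webs.** For smooth $F$, local coordinatewise symmetries are a subject of web geometry [4, 10]. The local bound of three parameters per coordinate goes back to Lie, and we claim no novelty for it. Our theorem is global, needs only continuity, and excludes the three-parameter case.

**Estimation.** Parametric transformations between univariate regression curves are estimated in [11]. Univariate rates for multivariate regression are known when the whole regression function is built from univariate functions [13]. Here $F$ has no such structure. We borrow the doubly robust correction of [17] and a compact-operator argument familiar from additive models [2].

## 3 Identifying Shifted Edges via Symmetries

Let $G$ be the group of coordinatewise homeomorphisms $\gamma$ of $\mathbb R^k$ for which $F\circ\gamma-F$ is constant. Give it the topology of locally uniform convergence. Let $G^+$ consist of the elements that are increasing in every coordinate, and let $G^0\subseteq G^+$ be the identity component.

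Replacing $(F,\phi^h)$ by $(F\circ\psi^{-1},\psi\circ\phi^h)$, for one coordinatewise homeomorphism $\psi$, does not change which edges are shifted. Neither does moving a constant between $F$ and the intercepts. We call these operations *relabelings*.

**Proposition 1.** *Fix an explanation with combining function $F$ and edge functions $\phi^h$. Up to relabeling, the explanations of the same mechanisms are exactly those with combining function $F$ and edge functions $\gamma^h\circ\phi^h$, where $\gamma^h\in G$ and $\gamma^1=\mathrm{id}$.*

Thus $G$ is the entire ambiguity. Call $F$ *tame* if it is definable in an o-minimal expansion of the real field [6]. By [23], this includes every finite formula in arithmetic operations, $\exp$, $\log$ and $\max$, such as a sigmoid network.

**Theorem 1.** *Under Assumption A:*

1. *$G$ is a Lie group of dimension $r\le k$, with at most countably many components. An element $\gamma\in G^+$ is determined by $\gamma(a)$.*
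2. *For each edge $i$, every orbit $\{\gamma_i(t):\gamma\in G^0\}$ is a point or an open interval $J$. In the latter case there is a homeomorphism $v:J\to\mathbb R$ such that $v\circ\gamma_i\circ v^{-1}$ is affine for all $\gamma\in G^0$.*
3. *$r=k$ if and only if $F(u)=\sum_i v_i(u_i)$ for homeomorphisms $v_i$ of $\mathbb R$.*
4. *If $F$ is tame, then $G^+=G^0$. In particular, $G$ has at most $2^k$ components.*

Each environment is described by $k$ unknown functions. Apart from a discrete choice, at most $k$ real numbers per environment remain undetermined.

**Example 1.** For $F=\sum_i u_i$, the group consists of all translations. Edge $i$ is therefore essentially shifted exactly when some $\phi_i^h-\phi_i^{h'}$ is nonconstant. This is the derivative criterion of [5].

For $F=e^{u_1+u_2}$, comparing ranges shows that every symmetry satisfies $F\circ\gamma=F$. Hence $G=\{(u_1+s,u_2-s):s\in\mathbb R\}$. In (1), the first edge is essentially shifted and the second is not.

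**Example 2.** The function $F=(u_1+u_2)e^{u_3}$ is preserved by

$$u\mapsto(\alpha u_1+s,\ \alpha u_2-s,\ u_3-\log\alpha),\qquad \alpha>0.$$

So the full two-parameter affine group can occur in part 2.

**Remark 1.** Part 2 has no local counterpart. Let $F$ be the cross-ratio of $y_i=3i+\tanh u_i$, $i=1,\dots,4$. On a bounded box, applying any Möbius map close to the identity to all four $y_i$ preserves $F$. This gives three parameters on each edge.

For differentiable mechanisms, uniqueness can be certified through the linear equation

$$\sum_{l=1}^k\xi_l(u_l)\,\partial_lF(u)=\text{constant}.\tag{2}$$

**Corollary 1.** *Let $F$ be tame and $C^1$, and let it satisfy Assumption A. Suppose that no $\partial_lF$ vanishes identically on a hyperplane $\{u_l=t\}$. If every continuous solution of (2) has $\xi_i=0$, then $\gamma_i=\mathrm{id}$ for all $\gamma\in G^+$. If $F$ is also strictly monotone in each argument, all explanations agree on whether edge $i$ is shifted.*

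When the edge functions of environment $h$ are invertible, we can relabel so that $F=f^h$. If $j$ is a leaf with Gaussian noise of variance $\sigma^2$, the score $s^h=\nabla\log p^h$ satisfies $\partial_lf^h=\sigma^2\partial_ls_j^h$. Equation (2) then concerns the off-diagonal entries in one row of the score's Jacobian.

**Example 3.** For $F=e^{u_1+u_2}(1+e^{u_1}+e^{u_2})$, equation (2) forces $\xi=0$. The explanation is therefore unique up to relabeling, however many edges shift.

**Example 4.** Let $F(u)=\|Au\|_2^2$, where each column of $A$ is non-orthogonal to some other column. Then $G^+$ consists of the translations by $\ker A$. Take $f^1=\|Ax\|_2^2$ and $f^2=\|Ax+y\|_2^2$, with $y$ in the range of $A$. The sets of edges shifted by explanations with increasing edge functions are the supports of the solutions of $Az=y$. Finding the sparsest such explanation is consequently NP-hard [7, Problem MP5].

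## 4 On Estimating Edge Shifts

Consider two environments, with mechanisms $f=f^1$ and $f^2$, Gaussian noise, and $m$ independent samples from each. We work on a window $W=[0,1]^k$ and no longer impose Assumptions A and B. The target is the relative shift $\tau=(\phi^1)^{-1}\circ\phi^2$, for which $f^2=f\circ\tau+c$ on $W$. Edge $i$ is unshifted on $W$ if $\tau_i=\mathrm{id}$.

Fix a compact box $\Omega\supseteq W$, a compact box $\Omega^+$ containing $\Omega$ in its interior, and constants $\beta\ge2$ and $M$. Consider pairs $\zeta=(\tau,c)$, where $\tau:W\to\Omega^+$ is continuous and coordinatewise. Put

$$T\zeta=f\circ\tau+c,\qquad \mathcal E(\zeta)=\{\eta:T\eta=T\zeta\}.$$

Thus $\mathcal E(\zeta)$ is the set of explanations on the window that cannot be distinguished from $\zeta$. Distances between pairs are measured in the supremum norm. Using Hölder norms, define the compact set

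$$\mathcal T=\{(\tau,c):\ \tau(W)\subseteq\Omega,\ \ \|\tau_i\|_{C^\beta}\le M,\ \ \tau_i'\ge1/M,\ \ |c|\le M\}.$$

**Assumption C.** We have $f\in C^\beta(\Omega^+)$. For each box $Q=\tau(W)$ with $(\tau,c)\in\mathcal T$:

1. no $\partial_if$ vanishes identically on a slice $\{u\in Q:u_i=t\}$, $t\in Q_i$;
2. every continuous solution of (2) for $f$ on $Q$ extends to a Lipschitz solution on a neighborhood of $Q$.

Condition 2 is vacuous when the only solution is zero. Given condition 1, it also holds for additive $f$, where $\xi_i$ is a constant divided by $\partial_i f$. It holds for analytic $f$ as well, because solving (2) for $\xi_i$ gives an analytic extension.

For a continuous function $g$ on $W$, define

$$\|g\|_*=\max_i\ \sup_{t\in[0,1]}\ \sup_R\left|\int_R g(t,x_{-i})\,dx_{-i}\right|,$$

where $R$ ranges over boxes in $[0,1]^{k-1}$. This norm averages over all coordinates but one. It is nevertheless strong enough to control the edge shifts.

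**Theorem 2 (Stability).** *Under Assumption C, for every box $Q$ there is a constant $C$ such that*

$$\operatorname{dist}\big(\tilde\zeta,\mathcal E(\zeta)\big)\le C\,\|T\tilde\zeta-T\zeta\|_*$$

*for all $\tilde\zeta\in\mathcal T$ and all $\zeta=(\tau,c)\in\mathcal T$ with $\tau(W)=Q$.*

To estimate the right side, take a Lipschitz kernel $K$ supported on $[0,1]$, with $\int K=1$ and $\int s^lK(s)\,ds=0$ for integers $1\le l<\beta$. Set

$$b=(\log m/m)^{1/(2\beta+1)},\qquad \rho_m=b^\beta .$$

Let $\mathcal W$ consist of the functions

$$w(x)=b^{-1}K\big(\pm(x_i-t)/b\big)\,\mathbf 1_R(x_{-i}),$$

with the plus sign exactly when $t\le1/2$. Define $w_\tau=(w\circ\tau^{-1})\prod_l(\tau_l^{-1})'$ on $\tau(W)$, and zero elsewhere. Then $\int w_\tau f=\int w\,(f\circ\tau)$.

Write $(Z_n^h,Y_n^h)$ for the observed parents and response, and $\pi^h$ for the parent density. Given pilot estimates $\tilde f^h,\tilde\pi^h$ computed from independent data, put

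$$\hat I^h(w)=\int w\tilde f^h+\frac1m\sum_{n=1}^m\frac{w(Z_n^h)\,\big(Y_n^h-\tilde f^h(Z_n^h)\big)}{\tilde\pi^h(Z_n^h)}.$$

**Algorithm 1: Estimating shifted edges**

*Input:* two datasets, pilot estimates, threshold $\theta$.
*Output:* estimate $\hat\zeta$ and edge set $\hat S$.

1. Set $\hat D(\tau,c)=\sup_{w\in\mathcal W}\big|\hat I^2(w)-\hat I^1(w_\tau)-c\int w\big|$.
2. Let $\hat\zeta$ minimize $\hat D$ over $\mathcal T$, to within $1/m$.
3. Put $i$ in $\hat S$ if $\inf\{\hat D(\tau,c):(\tau,c)\in\mathcal T,\ \tau_i=\mathrm{id}\}>\theta$.

We condition on the pilots and assume $|\tilde f^h|\le M$ and $1/M\le\pi^h,\tilde\pi^h\le M$ on $\Omega$. Let

$$\Delta=\max_h\ \|f^h-\tilde f^h\|_\infty\,\|\pi^h/\tilde\pi^h-1\|_\infty,$$

with norms taken over $\Omega$ for $h=1$ and over $W$ for $h=2$.

**Theorem 3.** *Let Assumption C hold, and suppose $f^2=T\zeta^*$ on $W$ for some $\zeta^*=(\tau^*,c^*)\in\mathcal T$. There is a constant $C$, depending on $\zeta^*$ only through $\tau^*(W)$, such that for all large $m$:*

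1. *$\mathbb E\operatorname{dist}(\hat\zeta,\mathcal E(\zeta^*))\le C(\rho_m+\Delta)$.*
2. *With probability at least $1-C(\rho_m+\Delta)/\theta$, both of the following hold. The set $\hat S$ contains no edge left unshifted by some element of $\mathcal E(\zeta^*)\cap\mathcal T$. It contains every edge for which $\inf_{(\tau,c)\in\mathcal E(\zeta^*)}\|\tau_i-\mathrm{id}\|_\infty>C\theta$.*
3. *If the norm and slope constraints are strict at $\tau^*$, every estimator has worst-case risk at least a constant times $\rho_m$ over $\{(\tau,c)\in\mathcal T:\tau(W)=\tau^*(W)\}$. This holds even when $f$ and the densities are known.*

**Remark 2.** If the parent densities are known, as in a designed experiment, take $\tilde f^h=0$ and $\tilde\pi^h=\pi^h$. Then $\Delta=0$, and the optimal rate is $(\log m/m)^{\beta/(2\beta+1)}$ for every $k$. Estimating the mechanism itself has rate $(\log m/m)^{\beta/(2\beta+k)}$ [19].

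For unknown $C^\beta$ densities, standard pilots make $\Delta$ the square of the latter rate, in probability. The univariate rate is then retained whenever $k\le2\beta+2$.

## 5 Conclusion

Attributing a mechanism shift to edges does not require additivity. Under mild conditions, the ambiguity is a finite-dimensional group, and only additive mechanisms attain the largest dimension. For smooth mechanisms, the identifiable part of an edge shift can be learned faster than the mechanism itself.

### 5.1 Limitations and future work

*Other shifts.* A change in the combining function need not have an explanation in the sense of Definition 1. Deleted edges are excluded by Assumption B and call for structural methods.

*Discrete ambiguities.* For mechanisms that are not tame, we show that $G/G^0$ is countable but do not classify it.

*Estimation and computation.* The constants in Section 4 depend on $f$ and $k$ and are not explicit. We do not determine the optimal rate for unknown densities when $k>2\beta+2$. Algorithm 1 involves nonconvex optimization and has not been evaluated empirically.

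# Supplementary Material

## A Detailed Proofs

### A.1 Proof of Proposition 1

Let $(\tilde F,\tilde\phi^h)$ be another explanation. By Assumption B, $\phi_i^h(s)=\phi_i^h(t)$ holds exactly when $f^h(s,x_{-i})=f^h(t,x_{-i})$ for all $x_{-i}$. The same is true of $\tilde\phi_i^h$. Hence $\tilde\phi_i^h=\psi_i^h\circ\phi_i^h$ for a bijection $\psi_i^h$ of $\mathbb R$.

If $y_n\to y$, the intermediate value theorem provides bounded preimages $s_n$ of $y_n$ under $\phi_i^h$. Every limit point of $s_n$ is a preimage of $y$. Therefore $\psi_i^h(y_n)=\tilde\phi_i^h(s_n)\to\psi_i^h(y)$, and $\psi_i^h$ is a homeomorphism.

By surjectivity, each $\tilde F\circ\psi^h-F$ is constant. Thus $\gamma^h=(\psi^1)^{-1}\circ\psi^h$ belongs to $G$, and relabeling by $(\psi^1)^{-1}$ gives the stated form. Conversely, any such $\gamma^h$ give an explanation once the intercepts are adjusted. ∎

### A.2 Proof of Theorem 1

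We use four classical results.

- **(F1)** A locally compact Hausdorff group is a Lie group if some neighborhood of the identity contains no nontrivial subgroup (Gleason–Yamabe; see [20]).
- **(F2)** Suppose a connected Lie group acts continuously and transitively on an open interval. Up to topological conjugacy, its image is the translation group, the increasing affine group, or the universal cover of $\mathrm{PSL}_2(\mathbb R)$ acting on the universal cover of $\mathbb{RP}^1$ (Lie; see [9, Section 4.1]).
- **(F3)** A Lie group with finitely many components has a compact subgroup meeting every component [12, Chapter XV].
- **(F4)** In an o-minimal structure, definable sets have finitely many components. A definable function of one variable is constant or strictly monotone on each piece of a finite partition into points and intervals [6].

Note that $G$ is a separable metrizable topological group, and $G^+$ is an open subgroup of index at most $2^k$. For increasing functions, pointwise convergence to a continuous limit is locally uniform. By Helly's theorem, every sequence of increasing functions has a subsequence converging pointwise in $[-\infty,\infty]$.

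**Lemma 1.** *Let $\gamma^{(n)}\in G^+$ and $\gamma^{(n)}(a)\to z\in\mathbb R^k$. If $\gamma_i^{(n)}(t)\to y\in\mathbb R$, then*

$$F(y,z_{-i})=F_i(t)+F(z)-F(a).\tag{3}$$

*Moreover, distinct points cannot have the same finite limit under $\gamma_i^{(n)}$.*

*Proof.* The function $F\circ\gamma^{(n)}-F$ has the same value at $(t,a_{-i})$ and at $a$. Passing to the limit gives (3). If $s<t$ had the same finite limit, so would every point between them. Then (3) would make $F_i$ constant on $[s,t]$, contrary to Assumption A. ∎

**Lemma 2.** *If $\gamma\in G^+$ and the iterates $\gamma^n(a)$, $n\ge0$, are bounded, then $\gamma=\mathrm{id}$.*

*Proof.* Each sequence $\gamma_i^n(a_i)$ is monotone, so it converges. The points $a_i$ and $\gamma_i(a_i)$ have the same limit, and Lemma 1 gives $\gamma(a)=a$.

Suppose $\gamma_i(t)\ne t$. After replacing $\gamma$ by its inverse if necessary, $\gamma_i(t)$ lies strictly between $a_i$ and $t$. The iterates of $t$ and of $\gamma_i(t)$ then have the same finite limit, contradicting Lemma 1. ∎

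**Lemma 3.** *If $\gamma^{(n)}\in G^+$ and $\gamma^{(n)}(a)\to a$, then $\gamma^{(n)}\to\mathrm{id}$.*

*Proof.* It suffices to consider a subsequence on which every $\gamma_i^{(n)}$ and its inverse converge pointwise, to $\delta_i$ and $\bar\delta_i$ respectively.

By Lemma 1, $\delta_i(t)>a_i$ for $t>a_i$ and $\delta_i(t)<a_i$ for $t<a_i$. Hence $(\gamma^{(n)})^{-1}(a)\to a$, so Lemma 1 also applies to the inverses. By (3), both $\delta_i$ and $\bar\delta_i$ preserve $F_i$ wherever they are finite.

Suppose $a_i<\delta_i(t)<t$. Then $\delta_i$ maps $[a_i,t]$ into itself, and the iterates $\delta_i^n(t)$ decrease to some $y$. For $s\in[\delta_i(t),t]$, monotonicity gives

$$\delta_i^{n+1}(t)\le\delta_i^n(s)\le\delta_i^n(t).$$

Thus $F_i(s)=F_i(\delta_i^n(s))\to F_i(y)$, contradicting Assumption A.

It follows that $\delta_i(t)\ge t$ for all $t>a_i$, and likewise $\bar\delta_i(t)\ge t$. If $a_i<t<s<\delta_i(t)$, then $\bar\delta_i(s)\le t<s$, which is impossible. Hence $\delta_i(t)=t$ for $t>a_i$. The case $t<a_i$ is symmetric. ∎

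**Lemma 4.** *The following neighborhood of the identity is compact:*

$$U=\{\gamma\in G^+:\ \|\gamma(a)-a\|_\infty\le1,\ \ \|\gamma^{-1}(a)-a\|_\infty\le1\}.$$

*Proof.* Given a sequence in $U$, pass to pointwise limits $\delta_i,\bar\delta_i$ as above. Both are finite at $a_i$, and by Lemma 1 they are strictly increasing where finite.

For each $\varepsilon>0$ and all large $n,l$, we therefore have

$$\gamma_i^{(n)}(a_i-\varepsilon)<\gamma_i^{(l)}(a_i)<\gamma_i^{(n)}(a_i+\varepsilon).$$

By Lemma 3, $(\gamma^{(n)})^{-1}\gamma^{(l)}\to\mathrm{id}$ as $n,l\to\infty$. So for each $t$ there is an $n$ such that, for all large $l$,

$$\gamma_i^{(n)}(t-1)\le\gamma_i^{(l)}(t)\le\gamma_i^{(n)}(t+1).$$

Thus $\delta_i$ is finite and strictly increasing everywhere. The same argument applies to $\bar\delta_i$.

For large $n$ we have $\gamma_i^{(n)}(t-\varepsilon)<\delta_i(t)<\gamma_i^{(n)}(t+\varepsilon)$, which gives $\bar\delta_i\circ\delta_i=\mathrm{id}$. Symmetrically, $\delta_i\circ\bar\delta_i=\mathrm{id}$. Hence $\delta$ is a coordinatewise homeomorphism. Continuity of $F$ gives $\delta\in U$, and the subsequence converges to $\delta$ in $G$. ∎

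*Proof of Theorem 1.*

**Part 1.** By Lemma 2, $U$ contains no nontrivial subgroup. Lemma 4 and (F1) show that $G$ is a Lie group. It has countably many components by separability.

The continuous map $\gamma\mapsto\gamma(a)$ is injective on $G^+$ by Lemma 2. Invariance of domain therefore gives $r\le k$. By Lemma 3, this map is a homeomorphism onto its image.

**Part 2.** An orbit of a connected group on $\mathbb R$ is connected and homogeneous, so it is a point or an open interval. By (F2), it suffices to show that the Lie algebra $\mathfrak g$ of $G$ is solvable.

If it is not, the Levi decomposition gives a subalgebra isomorphic to $\mathfrak{su}(2)$ or $\mathfrak{sl}_2(\mathbb R)$. The first generates a nontrivial compact subgroup, contradicting Lemma 2.

In the second case, let $S$ be the corresponding connected subgroup, and let $X=\operatorname{diag}(1,-1)$ in its Lie algebra. Since this algebra is simple, $S$ acts on each nontrivial orbit, on every edge, by the third action in (F2). There $\exp(sX)$ is the lift of a hyperbolic flow, whose fixed points accumulate at both ends of the interval. Every orbit of $\exp(sX)$ on every edge is therefore bounded. Lemma 2 gives $\exp(sX)=\mathrm{id}$ for all $s$, a contradiction.

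**Part 3.** For a sum of homeomorphisms, translations in the coordinates $v_i$ give $r=k$.

Conversely, suppose $r=k$. The $G^0$-orbit of $a$ is open by invariance of domain, so each $a_i$ lies in an interval orbit $J_i$. Use the coordinates $v_i$ from part 2 on $J=\prod_iJ_i$, and keep the name $a$ for the anchor in these coordinates.

The action of $G^0$ on $J$ is faithful. Hence $\mathfrak g$ is an algebra of vector fields

$$\xi=\sum_i\big(\lambda_i(\xi)v_i+\mu_i(\xi)\big)\partial_i,$$

where $\lambda_i,\mu_i$ are linear forms on $\mathfrak g$. Evaluation $\xi\mapsto\xi(a)$ is injective by Lemma 2, and hence is onto $\mathbb R^k$.

We claim that all $\lambda_i$ vanish. Otherwise, partition the indices with $\lambda_i\neq0$ into blocks $B$ sharing the same form $\lambda_B$. Choose $\xi^0\in\mathfrak g$ at which these forms take distinct nonzero values. Translate the coordinates so that $\mu_i(\xi^0)=0$ on every block. Then

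$$[\xi,\xi^0]=\sum_i\lambda_i(\xi^0)\mu_i(\xi)\,\partial_i .$$

Applying a suitable polynomial without constant term in the operator $[\,\cdot\,,\xi^0]$ shows that, for every block,

$$P_B\xi:=\sum_{i\in B}\mu_i(\xi)\,\partial_i\ \in\ [\mathfrak g,\mathfrak g].$$

The constant $F\circ\gamma-F$ is a continuous homomorphism from $G$ to $\mathbb R$, so its differential vanishes on $[\mathfrak g,\mathfrak g]$. Translations by $V_B=P_B\mathfrak g\subseteq\mathbb R^B$ therefore preserve $F$. Assumption A gives $V_B\ne\mathbb R^B$. The $B$-components of the vectors $\xi(a)$ are $\lambda_B(\xi)a_B+P_B\xi$, and they fill $\mathbb R^B$. Hence $a_B\notin V_B$ for every block.

Fix a block $B$, and choose $\xi$ such that $\xi(a)$ equals $a_B$ on $B$ and zero elsewhere. Since $a_{B'}\notin V_{B'}$ for every block $B'$, we get $\lambda_{B'}(\xi)=\mathbf 1\{B'=B\}$ and $P_{B'}\xi=0$. Outside the blocks, $\mu_i(\xi)=0$. Thus

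$$\xi=\sum_{i\in B}v_i\,\partial_i .$$

The iterates of $a$ under $\exp(-\xi)\neq\mathrm{id}$ converge in $J$, contradicting Lemma 2. This proves the claim.

Consequently $G^0$ acts on $J$ by all translations. The homomorphism above is then linear, so $F=\kappa_0+\sum_i\kappa_iv_i(u_i)$ on $J$. Assumption A gives $\kappa_i\ne0$. Thus $F_i$ is unbounded at both ends of $J_i$, and its continuity on $\mathbb R$ forces $J_i=\mathbb R$. Absorbing the constants into the $v_i$ gives the stated form.

**Part 4.** By (F4) and Assumption A, the line is covered by finitely many maximal intervals on which $F_i$ is strictly monotone. Let $n_i$ be their number.

If $\gamma\in G^+$ and $\gamma(a)=z$, then (3) holds with $y=\gamma_i(t)$. So $F(\cdot,z_{-i})$ also has $n_i$ such intervals, and $\gamma_i$ maps the $l$th interval of $F_i$ onto the $l$th interval of $F(\cdot,z_{-i})$. There it is determined by (3).

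This describes a candidate for $\gamma$ by a first-order formula with parameter $z$. It is also a first-order condition that the candidate is an increasing bijection in each coordinate, sends $a$ to $z$, and changes $F$ by a constant. The $G^+$-orbit of $a$ is therefore definable and has finitely many components.

By part 1, $G^+$ has finitely many components. Its compact subgroups are trivial by Lemma 2, so (F3) shows that it is connected. ∎

### A.3 Proofs of Corollary 1 and Examples 3 and 4

**Corollary 1.** By Theorem 1, $G^+$ is generated by its one-parameter subgroups. Let $\gamma^s$ be one, so that $F\circ\gamma^s=F+\kappa s$ for some $\kappa$.

Each trajectory $s\mapsto\gamma_l^s(t)$ is monotone, and hence differentiable almost everywhere. By the group law, $\xi_l(t)=\partial_s\gamma_l^s(t)|_{s=0}$ exists for a dense set of $t$.

Given $l$ and $t_0$, choose the entries of $u_{-l}$ from these dense sets so that $\partial_lF(t_0,u_{-l})\ne0$. The implicit function theorem shows that $\xi_l(t)$ exists for all $t$ near $t_0$, with

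$$\xi_l(t)=\frac{\kappa-\sum_{n\ne l}\xi_n(u_n)\,\partial_nF(t,u_{-l})}{\partial_lF(t,u_{-l})}.$$

Thus $\xi$ is defined and continuous everywhere, and it solves (2). By hypothesis $\xi_i=0$. Since $\partial_s\gamma_i^s(t)=\xi_i(\gamma_i^s(t))$, we get $\gamma_i^s=\mathrm{id}$.

If $F$ is strictly monotone in each argument, the direction of monotonicity does not depend on the other arguments, by continuity. Hence $G=G^+$, and Proposition 1 gives the last assertion. ∎

**Example 3.** With $y_i=e^{u_i}$, equation (2) becomes

$$\xi_1\,(1+2y_1+y_2)+\xi_2\,(1+y_1+2y_2)=\kappa/(y_1y_2).$$

Solving for each $\xi_i$ shows that it is smooth. Applying $\partial_{y_1}\partial_{y_2}$ gives $\xi_1'+\xi_2'=\kappa/(y_1y_2)^2$. Hence $\kappa=0$ and each $\xi_i$ is affine in $y_i$. The coefficients of $y_i^2$ force both slopes to vanish. The linear terms then give $2\xi_1+\xi_2=\xi_1+2\xi_2=0$, so $\xi=0$. ∎

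**Example 4.** Let $\gamma\in G^+$. If columns $i$ and $l$ are not orthogonal, taking mixed differences of $F\circ\gamma-F$ gives

$$\big(\gamma_i(s)-\gamma_i(s')\big)\big(\gamma_l(t)-\gamma_l(t')\big)=(s-s')(t-t').$$

So every $\gamma_i$ is affine. The coefficient of $u_i^2$ forces slope one, and the linear terms force the translation to lie in $\ker A$. The condition on the columns does not affect hardness, because a column orthogonal to all the others can be solved for and removed. ∎

### A.4 Proof of Theorem 2

Suppose the claim fails. Then there are $\zeta_n=(\tau_n,c_n)$ and $\tilde\zeta_n$ in $\mathcal T$, with $\tau_n(W)=Q$, such that

$$d_n:=\operatorname{dist}\big(\tilde\zeta_n,\mathcal E(\zeta_n)\big)>n\,\|T\tilde\zeta_n-T\zeta_n\|_* .$$

By compactness, we may assume $\zeta_n\to\zeta=(\tau,c)$ and $\tilde\zeta_n\to\tilde\zeta=(\tilde\tau,\tilde c)$. Since $d_n$ is bounded, $T\zeta=T\tilde\zeta$. The pair

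$$\big(\tilde\tau\circ\tau^{-1}\circ\tau_n,\ c_n+\tilde c-c\big)$$

belongs to $\mathcal E(\zeta_n)$ and converges to $\tilde\zeta$. Hence $d_n\to0$.

Choose $\eta_n\in\mathcal E(\zeta_n)$ with $\varepsilon_n:=\|\tilde\zeta_n-\eta_n\|\le2d_n$. Put $\alpha_n=(\tilde\zeta_n-\eta_n)/\varepsilon_n$, with function components $\alpha_{n,i}$ and intercept component $\alpha_{n,0}$. Let $D_i=(\partial_if)\circ\tilde\tau$. Since $f$ is $C^1$ and $\eta_n\to\tilde\zeta$,

$$\frac{T\tilde\zeta_n-T\eta_n}{\varepsilon_n}=\alpha_{n,0}+\sum_i\alpha_{n,i}(x_i)D_i(x)+o(1)\tag{4}$$

uniformly on $W$. The left side has $\|\cdot\|_*$-norm at most $1/n$.

Fix $i$. By condition 1 of Assumption C, finitely many closed intervals cover $[0,1]$, each with a box $R$ such that $\int_RD_i(t,x_{-i})\,dx_{-i}$ is bounded away from zero on that interval. Integrating (4) over $R$ gives, uniformly there,

$$\alpha_{n,i}(t)=-\frac{\alpha_{n,0}|R|+\sum_{l\ne i}\int_R\alpha_{n,l}(x_l)D_l(t,x_{-i})\,dx_{-i}}{\int_RD_i(t,x_{-i})\,dx_{-i}}+o(1).$$

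The fractions are bounded and equicontinuous in $t$, because $\|\alpha_n\|=1$ and the $D_l$ are uniformly continuous. By the Arzelà–Ascoli theorem, a subsequence of $\alpha_n$ converges uniformly to some $\alpha$. From (4),

$$\alpha_0+\sum_i\alpha_iD_i=0.$$

Thus $\xi_i=\alpha_i\circ\tilde\tau_i^{-1}$ solves (2) on $\tilde\tau(W)$, with constant $-\alpha_0$. Extend it using condition 2, and let $\gamma^s$ be its local flow. Near $\tilde\tau(W)$ we have $f\circ\gamma^s=f-\alpha_0s$ for small $s$.

For large $n$, compose the map in $\eta_n$ with $\gamma^{\varepsilon_n}$, and add $\alpha_0\varepsilon_n$ to its intercept. The resulting pair lies in $\mathcal E(\zeta_n)$ and equals

$$\eta_n+\varepsilon_n\alpha+o(\varepsilon_n)=\tilde\zeta_n+o(\varepsilon_n).$$

Hence $d_n=o(\varepsilon_n)$, contradicting $0<\varepsilon_n\le2d_n$. ∎

### A.5 Proof of Theorem 3

Put $D(\zeta)=\|f^2-T\zeta\|_*$. Expectations are outer expectations where needed, and $C$ may change from line to line.

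**Lemma 5.** $\mathbb E\sup_{\mathcal T}|\hat D-D|\le C(\rho_m+\Delta)$.

*Proof.* There are three sources of error.

**Smoothing.** The functions $f^2-T\zeta$ have uniformly bounded $C^\beta$ norms. By Taylor's formula and the moment conditions on $K$, integration against $w\in\mathcal W$ differs from the corresponding slice integral by at most $Cb^\beta$.

**Pilot bias.** For $\omega=w$ when $h=2$, and $\omega=w_\tau$ when $h=1$,

$$\mathbb E\hat I^h(\omega)-\int\omega f^h=\int\omega\,(f^h-\tilde f^h)(\pi^h/\tilde\pi^h-1).$$

This has absolute value at most $\|K\|_1\Delta$.

**Sampling error.** We treat $\hat I^1(w_\tau)$; the argument for $\hat I^2(w)$ is the case $\tau=\mathrm{id}$. Let $q_l=(\tau_l^{-1})'$, extended by constants beyond its domain. These functions are uniformly Lipschitz, and bounded above and away from zero. With $z_0=\tau_i(t)$ and $R'$ the image of $R$,

$$w_\tau(z)=b^{-1}K\!\left(\pm b^{-1}\int_{z_0}^{z_i}q_i\right)\mathbf 1_{R'}(z_{-i})\prod_lq_l(z_l).$$

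This function is bounded by $C/b$ and vanishes unless $|z_i-z_0|\le Cb$.

For $0<\varepsilon\le1$, approximate each $q_l$ uniformly within $\varepsilon$, which takes at most $e^{C/\varepsilon}$ choices. Approximate $z_0$ within $\varepsilon b$, and bracket $R'$ between boxes on an $\varepsilon^2$-grid. Since $K$ is Lipschitz, this gives brackets of $L^2$-size at most $C\varepsilon b^{-1/2}$.

Multiplication by $(Y-\tilde f^1(Z))/\tilde\pi^1(Z)$ preserves these bounds up to constants, because this factor has bounded conditional second moment. The resulting class has $L^2$-radius below $\delta=Cb^{-1/2}$ and envelope $V=C(1+|N_j^1|)/b$. Its bracketing numbers satisfy

$$\log N_{[\,]}(\varepsilon\delta)\le C\big(\varepsilon^{-1}+\log(1/b)\big).$$

Write $L(s)=1\vee\log N_{[\,]}(s)$. The bracketing inequality [21, Lemma 19.34] bounds the expected supremum of the centered sample means by a universal constant times

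$$\frac1{\sqrt m}\int_0^\delta\sqrt{L(s)}\,ds+\mathbb E\Big[V\,\mathbf 1\big\{V>\delta\sqrt{m/L(\delta)}\big\}\Big].$$

The first term is $O\big(\sqrt{\log m/(mb)}\big)=O(\rho_m)$. The event in the second term requires $1+|N_j^1|$ to exceed a constant times $1/\rho_m$. By the Gaussian tail bound, that term is $o(\rho_m)$. ∎

*Proof of Theorem 3.* Let $e_m=\sup_{\mathcal T}|\hat D-D|$.

**Part 1.** Since $D(\zeta^*)=0$, we have $D(\hat\zeta)\le2e_m+1/m$. Apply Theorem 2 and Lemma 5.

**Part 2.** By Markov's inequality, $e_m\le\theta$ with the stated probability. On this event, every element of $\mathcal E(\zeta^*)\cap\mathcal T$ has $\hat D\le\theta$, which proves the first claim.

If $i\notin\hat S$, some $\zeta\in\mathcal T$ with $\tau_i=\mathrm{id}$ has $\hat D(\zeta)\le2\theta$, and so $D(\zeta)\le3\theta$. Theorem 2 places it within $C\theta$ of $\mathcal E(\zeta^*)$. This proves the second claim.

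**Part 3.** Take a smooth function $\chi$ supported in $(0,1)$, with $\chi(1/2)=1$. For $0\le l<\lfloor1/b\rfloor$, obtain $\zeta^l$ from $\zeta^*$ by replacing its first edge map with

$$\tau_1^*(t)+\varepsilon b^\beta\chi(t/b-l).$$

For small fixed $\varepsilon>0$, all these pairs lie in $\mathcal T$ and have image $\tau^*(W)$.

By condition 1 of Assumption C and compactness, the maximum of $|\partial_1f|$ over a slice $\{u_1=t\}$ of this box is bounded below uniformly in $t$. Hence, for $l\ne l'$, the distance $\|T\zeta^l-T\zeta^{l'}\|_\infty$ is at least a constant times $\varepsilon\rho_m$. Since $T$ is Lipschitz, the sets $\mathcal E(\zeta^l)$ are also separated by a constant times $\varepsilon\rho_m$.

The Kullback–Leibler divergence between any two of the corresponding sample laws is at most

$$Cm\varepsilon^2b^{2\beta+1}=C\varepsilon^2\log m.$$

For small $\varepsilon$, this is at most $\tfrac14\log\lfloor1/b\rfloor$. By Fano's inequality, every procedure for identifying $l$ has average error probability at least $1/2$ when $m$ is large. An estimate within half the separation of the correct set $\mathcal E(\zeta^l)$ would identify $l$. The worst-case expected distance is therefore at least a constant times $\rho_m$. ∎
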